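# Metropolis–Hastings algorithms and the Langevin diffusion have the same polynomial rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Metropolis adjusted Langevin algorithm, at any fixed step size, for a heavy-tailed density $p$ with bounded $\nabla\log p$. Without any assumption on the shape of the tails, the algorithm has a given polynomial rate if and only if the Langevin diffusion has it. If the local oscillation of $\nabla\log p$ vanishes at infinity, the two total variation distances agree to first order. Under a divergence condition that contains the radial condition of Kamatani (2009), and for doubling tails, the distance after $n$ steps has exactly the order of the mass outside the ball of radius $\sqrt n$. We also compute leading constants, including a case where the algorithm and the diffusion have different ones. No second derivative of $p$ is needed. Corresponding results hold for random-walk and transformed algorithms.

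**Keywords** Metropolis adjusted Langevin algorithm · Polynomial ergodicity · Langevin diffusion · Heavy tails · Dirichlet form

## 1 Introduction

A Markov chain Monte Carlo method simulates a distribution $\Pi(dx)=p(x)dx$ on $\mathbf R^d$ by running a chain that leaves $\Pi$ invariant. In a Metropolis–Hastings algorithm, the chain at $x$ draws a candidate $y$ from a density $q(x,y)$. It moves there with probability $\min\{1,\beta(x,y)\}$, where $\beta(x,y)=p(y)q(y,x)/(p(x)q(x,y))$.

We treat two candidates, both with a fixed step $h>0$. The *random-walk algorithm* uses $N(x,hI)$. The *Langevin algorithm* uses $N(x+hb(x),hI)$ with $b=\frac12\nabla\log p$, which is one Euler step of the Langevin diffusion
$$dX_t=dB_t+b(X_t)dt.\tag{1}$$
For a transition kernel $P$ we write
$$\Delta_P(n,x)=\sup_A|P^n(x,A)-\Pi(A)|,\qquad \overline\Pi(L)=\Pi(|y|>L).$$

For heavy-tailed targets, geometric convergence fails (Roberts and Tweedie 1996; Jarner and Tweedie 2003). Jarner and Roberts (2007) obtained polynomial rates for power tails, with conditions on the shape of $p$ when $d>1$. Our starting point is Theorem 5 of Kamatani (2009), which needs no symmetry. It asserts that if $p$ is $C^2$ and, as $|x|\to\infty$,
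$$\limsup x^T\nabla\log p(x)\le-\eta<-d,\qquad \nabla\log p(x)\to0,\qquad \nabla^2\log p(x)\to0,\tag{2}$$
then the Langevin algorithm satisfies a drift inequality giving every polynomial order below $(\eta-d)/2$.

Later work has added lower bounds and other methods. For the diffusion with asymptotically radial power tails, the upper bounds of Fort and Roberts (2005) are matched up to an arbitrarily small loss in the exponent (Brešar and Mijatović 2026; Mijatović and Xie 2026). Brešar et al. (2026) develop such lower bounds in discrete time and apply them to unadjusted algorithms; an earlier version of that preprint also considered Metropolis algorithms. Andrieu et al. (2023) derive non-asymptotic $L^2$ bounds for the random-walk algorithm from weak Poincaré inequalities. Liu et al. (2026) study when acceptance ratios near 1 transfer a failure of geometric ergodicity from the candidate chain.

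We assume throughout only the following.

**(A1)** $p$ is positive and $C^1$, and $\Lambda=\sup|\nabla\log p|<\infty$.

We prove three kinds of results, which to our knowledge are new for these algorithms.

1. Both algorithms have the same polynomial rates as (1). If either of the last two conditions in (2) holds, the Langevin algorithm at step $n$ and the diffusion at time $nh$ also have the same leading term (Theorem 2). No radial condition is used.
2. Under a weakening of the first condition in (2) alone, $\Delta_P(n,x)\asymp\overline\Pi(\sqrt n)$ whenever $\overline\Pi(L)\le C\overline\Pi(2L)$ (Theorem 3). The exponent $(\eta-d)/2$ is therefore not sharp in general. For Example 4 of Kamatani (2009) it equals $2$, whereas the true exponent is $9/4$.
3. We find the leading constant for a class of non-symmetric targets (Theorem 4), and for a target whose acceptance ratios do not tend to 1 (Theorem 5).

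Section 2 compares reversible chains with Gaussian-type jumps. Section 3 contains the main theorems, and Sect. 4 evaluates the rates in examples.

## 2 Reversible Markov chains and their polynomial ergodicity

We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Pi)$, and $\|\cdot\|_2$ for its norm and for the operator norm. Positive constants $c,C$ may change from line to line and may depend on $p$, the kernels and the starting point. By (A1),
$$e^{-\Lambda|x-y|}\le p(y)/p(x)\le e^{\Lambda|x-y|}.\tag{3}$$

A *rate sequence* is a positive nonincreasing sequence $\rho$ with $\rho(n)\to0$ and $\rho(n)\le C\rho(2n)$. For every $\delta>0$ it satisfies $\rho(\lfloor\delta n\rfloor)=O(\rho(n))$ and $e^{-\delta n}=o(\rho(n))$.

A Markov kernel $P(x,dy)=j(x,y)dy+\theta(x)\delta_x(dy)$ is of *Gaussian type* if
$$p(x)j(x,y)=p(y)j(y,x),\qquad ce^{-C|x-y|^2}\le j(x,y)\le Ce^{-c|x-y|^2}.\tag{4}$$
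All Markov kernels in this section are of this type. Then $\theta_0=\sup\theta<1$. The function $k_x(y)=j(x,y)/p(y)$ is bounded below on compact sets of $(x,y)$. For fixed $x$ it is bounded and has Gaussian decay. Conditioning on the first jump gives
$$P^nf(x)=\theta(x)^nf(x)+\sum_{i<n}\theta(x)^i\langle k_x,P^{n-1-i}f\rangle.\tag{5}$$
The Dirichlet form of $P$ is
$$\mathcal E(f)=\langle(I-P)f,f\rangle=\tfrac12\iint(f(x)-f(y))^2p(x)j(x,y)\,dx\,dy.$$

**Lemma 1** *For every $a>0$, $\mathcal E$ is bounded above and below by constant multiples of*
$$\mathcal G_a(f)=\iint(f(x)-f(y))^2e^{-a|x-y|^2}p(x)\,dx\,dy.$$
*Moreover, the spectrum of $P$ lies in $[-1+c,1]$ for some $c>0$.*

*Proof* Put $\mu(z)=\|f(\cdot+z)-f\|_2$. By (3), $\mu(2z)\le(1+e^{\Lambda|z|/2})\mu(z)$. Hence
$$\mathcal G_a(f)=2^d\int\mu(2z)^2e^{-4a|z|^2}dz\le C_a\mathcal G_{2a}(f).$$
So all the forms $\mathcal G_a$ are comparable, and (4) gives the first claim.

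For the second we use odd cycles, as in Diaconis and Stroock (1991). Integrate
$$4f(x)^2\le3\{(f(x)+f(y))^2+(f(y)+f(z))^2+(f(z)+f(x))^2\}$$
against $p(x)\,dx\,dy\,dz$ over $|y-x|,|z-x|\le1$. By (3) and (4),
$$\|f\|_2^2\le C\iint(f(x)+f(y))^2\Pi(dx)P(x,dy)=2C\langle(I+P)f,f\rangle.\qquad\square$$

By the spectral theorem, for $\|f\|_2\le1$,
$$\mathcal E(P^if)+\|(I-P)P^if\|_2\le\frac C{i+1},\qquad\langle P^if,f\rangle\ge-e^{-ci}.\tag{6}$$

We now split $P$ (Nummelin 1984) in a way that preserves symmetry. Let $\phi=1_{\{|x|\le1\}}/\Pi(|x|\le1)$. Choose $\kappa>0$ with $2\kappa\phi(x)\phi(y)\le k_x(y)$, and set
$$Rf=Pf-\kappa\langle\phi,f\rangle\phi,\qquad H(n)=\langle R^n1,1\rangle,\qquad g(n)=H(n)-H(n+1)=\kappa\langle\phi,R^n1\rangle.$$
The kernel $R$ is self-adjoint, and $P/2\le R\le P$ as kernels. Both $H$ and $g$ are nonincreasing. With $\mathcal E_R(f)=\langle(I-R)f,f\rangle=\mathcal E(f)+\kappa\langle\phi,f\rangle^2$, we have
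$$\|R^n1\|_2^2=H(2n),\qquad\mathcal E_R(R^n1)=g(2n)\le H(n)/n.\tag{7}$$
Telescoping gives
$$P^nf=R^nf+\kappa\sum_{i<n}\langle P^{n-1-i}\phi,f\rangle R^i\phi,\qquad 1=R^n1+\kappa\sum_{i<n}R^i\phi.\tag{8}$$
For $0\le f\le1$ we will also use
$$\|f\|_2^2\le m\,\mathcal E_R(f)+H(m),\tag{9}$$
$$\langle R^nf,f\rangle\le\langle P^nf,f\rangle\le H(n)+\|\phi\|_\infty\Pi(f)^2.\tag{10}$$
Inequality (9) is a weak Poincaré inequality in the sense of Röckner and Wang (2001). It follows from $1-\lambda^m\le m(1-\lambda)$ on $[-1,1]$ and $\langle R^mf,f\rangle\le H(m)$. Inequality (10) follows from (8).

For nonnegative nonincreasing sequences, write $F\preceq G$ if
$$F(4n)\le C\frac mnF(n)+CG(m)\qquad(1\le m\le n).$$

**Lemma 2** *Let $F\preceq G$ and let $\rho$ be a rate sequence. If $G=O(\rho)$, then $F=O(\rho)$. If $F\asymp\rho$, then $\rho=O(G)$.*

*Proof* In the first case take $m=\lfloor\delta n\rfloor$ with $\delta$ small. For large $n$,
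$$F(4n)/\rho(4n)\le\tfrac12F(n)/\rho(n)+C.$$
So $F/\rho$ is bounded along the powers of 4, and hence everywhere by monotonicity. In the second case take $n=Km$, with the integer $K$ so large that the first term on the right is at most $F(4n)/2$. □

The next proposition is a tool of a classical kind. It is a version for reversible chains of the remainder estimate in the renewal theorem (Rogozin 1973). Baxendale (2005) and Jerison (2016) also exploit reversibility in regeneration bounds.

**Proposition 1** *Fix $x$ and a rate sequence $\rho$. Then $\Delta_P(\cdot,x)=O(\rho)$ if and only if $H=O(\rho)$. In that case $\Delta_P(n,x)=H(n)+o(\rho(n))$.*

*Proof* Since $R\phi\ge P\phi/2$ is bounded below on compact sets, for every $\epsilon>0$,
$$k_x\le\epsilon+C_\epsilon R\phi.\tag{11}$$
Let $f=R^{2n}1$. By (8), $P^{i+1}\phi\le C\sum_{l\le i+1}R^l\phi$. Therefore
$$\langle k_x,P^if\rangle\le\epsilon H(2n)+C_\epsilon m\,g(2n)\qquad(i<m).$$
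Also $H(2n)\le\Delta_P(m,x)+P^mf(x)$, and $\theta(x)^m\le\Delta_P(m,x)$ because $\Pi$ has no atoms. Using (5), (7) and $\epsilon=(1-\theta_0)/2$, we get
$$H(2n)\le4\Delta_P(m,x)+CmH(n)/n.$$
Thus $H\preceq\Delta_P(\cdot,x)$, and Lemma 2 gives one implication.

Now suppose $H=O(\rho)$. By (7), $g(n)=O(\rho(n)/n)$. Hence $H(n')=H(n)+o(\rho(n))$ whenever $n'=n+o(n)$.

Put $v_0=1/\kappa-1$ and $v_n=\langle\phi-1,P^{n-1}(\phi-1)\rangle$ for $n\ge1$. The two identities in (8) give
$$P^n\phi-1=\kappa\sum_{i=0}^nv_{n-i}R^i\phi-R^{n+1}1.\tag{12}$$
Integrating, $\sum_{i\le n}g(i)v_{n-i}=H(n+1)$. By (6), $v_n\ge-Ce^{-cn}$, so the negative terms of this sum total $O(e^{-cn/2}+g(\lfloor n/2\rfloor))$. Thus
$$\sum_{i\le n}g(i)|v_{n-i}|=H(n)+o(\rho(n)).$$
In particular $v_n=O(\rho(n))$. Taking the $L^1(\Pi)$ norm in (12) gives
$$\sup_{0\le f\le1}\langle1-P^n\phi,f\rangle=\tfrac12\Pi(|P^n\phi-1|)\le H(n)+o(\rho(n)).\tag{13}$$
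Next test (12) against $R^J1$, where $J\to\infty$ and $J=o(n)$:
$$\langle1-P^n\phi,R^J1\rangle=H(n+1+J)-\sum_{i\le n}v_{n-i}g(i+J)=H(n)+o(\rho(n)).\tag{14}$$
Indeed, the terms with $i\le n/2$ total $O(\rho(n)H(J))$, and the others total $O(\rho(n)n^{-1}\sum_{l\le n}|v_l|)$.

It remains to start the chain from $x$. By (11), $\langle k_x,R^n1\rangle\le\epsilon H(n)+C_\epsilon g(n)$ for every $\epsilon$, so this quantity is $o(\rho(n))$. Formula (5) holds for $R$ as an upper bound when $f\ge0$. Hence $R^n1(x)=o(\rho(n))$, and we can choose $J\to\infty$ with $J=o(n)$ and $R^J1(x)=o(\rho(n))$. By (8), uniformly in $0\le f\le1$,
$$\Pi(f)-P^nf(x)=\sum_{i<J}\kappa R^i\phi(x)\,\langle1-P^{n-1-i}\phi,f\rangle+O(R^J1(x)).$$
The weights $\kappa R^i\phi(x)$ sum to $1-R^J1(x)$. So (13) gives the upper bound on $\Delta_P(n,x)$, and (14) with $f=R^J1$ gives the lower bound. □

**Theorem 1** *Let $P,P'$ be of Gaussian type, let $x,x'\in\mathbf R^d$, and let $\rho$ be a rate sequence.*

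(i) *$\Delta_P(\cdot,x)=O(\rho)$ if and only if $\Delta_{P'}(\cdot,x')=O(\rho)$. The same holds with $\asymp\rho$ in place of $=O(\rho)$.*

(ii) *Suppose that*
$$\sup_z|j(y,z)-j'(y,z)|\to0\qquad(|y|\to\infty).\tag{15}$$
*Then $\|P^n-P'^n\|_2\to0$. If also $\Delta_{P'}(\cdot,x')=O(\rho)$, then*
$$\Delta_P(n,x)=\Delta_{P'}(n,x')+o(\rho(n)).$$

*Proof* Primes denote the objects attached to $P'$. By Lemma 1, $\mathcal E_R\le C\mathcal E_{R'}$. So (9) with $f=R'^n1$, together with (7), gives $H'\preceq H$. Symmetrically, $H\preceq H'$. Lemma 2 and Proposition 1 now prove (i). We prove (ii) in three steps.

*Step 1: little energy stays in a compact set.* For a compact set $K$, put $\mathcal E_K(F)=\iint_{K\times K}(F(y)-F(z))^2dy\,dz$. We claim that
$$\epsilon_i^2:=(i+1)\sup_{\|f\|_2\le1}\mathcal E_K(P^if)\to0.$$
Let $\psi_y=k_y/(1-\theta(y))$, a probability density with respect to $\Pi$, and let $\xi_{yz}=\psi_y-\psi_z$. We have
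$$F(y)=\langle\psi_y,F\rangle+\frac{(I-P)F(y)}{1-\theta(y)}.$$
With $F=P^if$ and (6), this gives
$$\mathcal E_K(P^if)\le3\iint_{K\times K}\|P^i\xi_{yz}\|_2^2\,dy\,dz+C_K(i+1)^{-2}.$$

For $y,z\in K$, (3) and (4) give $j(y,y')j(z,z')\le C_Kp(y')e^{-a|y'-z'|^2}$ for some $a>0$. By Jensen's inequality and Lemma 1,
$$\langle\xi_{yz},F\rangle^2\le C_K\mathcal E(F)\qquad(F\in L^2(\Pi)).$$
This is the condition of Kipnis and Varadhan (1986). Apply it to $F=\sum_{i<N}P^{2i}\xi_{yz}$, and put $S=\langle\xi_{yz},F\rangle=\sum_{i<N}\|P^i\xi_{yz}\|_2^2$. The spectral bound of Lemma 1 gives
$$\mathcal E(F)\le C\langle(I-P^2)F,F\rangle=C\langle\xi_{yz}-P^{2N}\xi_{yz},F\rangle\le CS.$$
So $S\le C_K$ for all $N$. The summands of $S$ are nonincreasing, so $(i+1)\|P^i\xi_{yz}\|_2^2$ is at most $C_K$ and tends to 0. Dominated convergence proves the claim.

*Step 2: the operator norm.* Fix $\epsilon>0$. By (4) and (15) there is a compact $K$ such that $|j-j'|(y,z)\le\epsilon e^{-c|y-z|^2/2}$ off $K\times K$, where $c$ does not depend on $\epsilon$. We have
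$$\langle(P'-P)F,G\rangle=\tfrac12\iint(F(y)-F(z))(G(y)-G(z))\,p(y)(j-j')(y,z)\,dy\,dz.$$
By the Schwarz inequality and Lemma 1, its absolute value is at most
$$\{C\epsilon\,\mathcal E(F)^{1/2}+C_K\mathcal E_K(F)^{1/2}\}\,\mathcal E'(G)^{1/2}.$$
Insert this bound and (6) into $P^n-P'^n=\sum_{i<n}P'^{\,n-1-i}(P-P')P^i$:
$$\|P^n-P'^n\|_2\le\sum_{i<n}\frac{C\epsilon+C_K\epsilon_i}{\sqrt{(i+1)(n-i)}}.$$
The weights $((i+1)(n-i))^{-1/2}$ have a bounded sum, and each tends to 0 as $n\to\infty$. The upper limit is thus at most $C\epsilon$, and $\epsilon$ is arbitrary.

*Step 3: total variation.* By (i) and Proposition 1, $H$ and $H'$ are $O(\rho)$. Apply (10) for both kernels to $f=R'^m1$, with $m=\lfloor\delta n\rfloor$:
$$H'(n+2m)\le\langle P'^nf,f\rangle\le H(n)+CH'(m)^2+\|P^n-P'^n\|_2H'(2m)=H(n)+o(\rho(n)).$$
Moreover $H'(n)-H'(n+2m)\le2mg'(n)\le C\delta\rho(n)$. Letting $\delta\downarrow0$ gives $H'\le H+o(\rho)$. By symmetry $H'=H+o(\rho)$, and Proposition 1 finishes the proof. □

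## 3 Algorithms and main theorems

### 3.1 Langevin and random-walk algorithms

We use the following standard facts about (1), whose drift is bounded. It has a unique weak solution. Its semigroup $(T_t)$ is the self-adjoint semigroup on $L^2(\Pi)$ of the closure of the form $\frac12\int|\nabla f|^2d\Pi$ on $C_c^\infty$ (Fukushima et al. 2011). It has a continuous transition density $j_t$, and for $0<t\le h$,
$$ct^{-d/2}e^{-C|x-y|^2/t}\le j_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}\tag{16}$$
(Aronson 1968). Put $D(t,x)=\sup_A|T_t(x,A)-\Pi(A)|$.

The next condition follows from either of the last two conditions in (2).

**(A2)** $\sup_{|y-x|\le1}|\nabla\log p(y)-\nabla\log p(x)|\to0$ as $|x|\to\infty$.

**Theorem 2** *Assume (A1). Let $P$ be the kernel of the Langevin or the random-walk algorithm, with any $h>0$. Let $x,x'\in\mathbf R^d$ and let $\rho$ be a rate sequence.*

(i) *$P$ is of Gaussian type, and $\Delta_P(n,x)=O(\rho(n))$ if and only if $D(n,x')=O(\rho(n))$. The same holds for $\asymp$.*

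(ii) *Assume also (A2) for the Langevin algorithm, or $\nabla\log p\to0$ at infinity for the random-walk algorithm. Then $\|P^n-T_{nh}\|_2\to0$. If $D(n,x')=O(\rho(n))$, then*
$$\Delta_P(n,x)=D(nh,x')+o(\rho(n)).$$
*In particular, if $D(n,x')\asymp\rho(n)$, then $\Delta_P(n,x)/D(nh,x')\to1$.*

*Proof* The jump density is $j(y,z)=\min\{q(y,z),\,p(z)q(z,y)/p(y)\}$. It satisfies (4) by (3) and the boundedness of $b$. The kernels $T_1$ and $T_h$ are of Gaussian type by (16). So Theorem 1 gives (i), and for (ii) it suffices to verify (15) with $P'=T_h$.

For the Langevin algorithm,
$$\log\beta(y,z)=\int_0^1\{2b(y+t(z-y))-b(y)-b(z)\}^T(z-y)\,dt-\frac h2(|b(z)|^2-|b(y)|^2).\tag{17}$$
Under (A2) this tends to 0 as $|y|\to\infty$, uniformly for bounded $z-y$. Let $q_t$ be the density of $N(tb(y),tI)$. In view of (4), we obtain $\sup_z|j(y,z)-q_h(z-y)|\to0$. The same holds for the random-walk algorithm when $b\to0$, since then $\beta(y,z)=p(z)/p(y)\to1$ in the same sense.

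Itô's formula, applied to $\int q_{h-t}(z-X_t)f(z)dz$ with $f\in C_c^\infty$, gives
$$j_h(y,z)-q_h(z-y)=\int_0^h\!\!\int j_t(y,y')\,(b(y')-b(y))^T\nabla_{y'}q_{h-t}(z-y')\,dy'dt.$$
By (A1) and (A2), $|b(y')-b(y)|\le\epsilon(y)(1+|y'-y|)$ with $\epsilon(y)\to0$. Also $|\nabla q_t(z)|\le Ct^{-(d+1)/2}e^{-c|z|^2/t}$ for $t\le h$. By (16) and Gaussian convolution, the right side is bounded in absolute value by $C\epsilon(y)\int_0^h(h-t)^{-1/2}dt$. This proves (15). □

To identify the rate we need a condition on the tails. For a $C^1$ vector field $u$, put
$$\operatorname{div}_pu=\operatorname{div}(pu)/p=\operatorname{div}u+u^T\nabla\log p.$$

**(A3)** There is a $C^1$ field $u$ with $|u(y)|\le C(1+|y|)$ and $\limsup_{|y|\to\infty}\operatorname{div}_pu(y)<0$.

For $u(y)=y$ this is the first condition in (2). The next lemma adapts the integration by parts used for weighted Poincaré inequalities by Cattiaux et al. (2010).

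**Lemma 3** *Assume (A1) and (A3), and let $P$ be of Gaussian type. For $L\ge1$ and $0\le f\le1$,*
$$\int_{|y|\le L}f^2d\Pi\le CL^2\mathcal E_R(f)+C\,\Pi(|y|>L,\ y^Tu(y)<0).$$

*Proof* Let $\tilde f=f*\varrho$, where $\varrho$ is a smooth probability density with compact support. Then $\tilde f(y)-f(y)$ and $\nabla\tilde f(y)$ are the integrals of $f(y-z)-f(y)$ against $\varrho(z)$ and $\nabla\varrho(z)$. Lemma 1 gives, for every $f\in L^2(\Pi)$,
$$\|\tilde f-f\|_2^2+\|\nabla\tilde f\|_2^2\le C\mathcal E(f).\tag{18}$$
By (A3), $c\le-\operatorname{div}_pu+C1_K$ for some compact $K$. From $f(y)=\langle\phi,f\rangle+\int(f(y)-f(z))\phi(z)\Pi(dz)$ we get $\int_Kf^2d\Pi\le C\mathcal E_R(f)$.

Let $\zeta(y)=\zeta_0(|y|/L)$, where $\zeta_0$ is smooth, nonincreasing, equal to 1 on $[0,1]$ and equal to 0 on $[2,\infty)$. Integration by parts gives
$$c\|\zeta\tilde f\|_2^2\le C\mathcal E_R(f)+2\int\zeta^2\tilde f\,u^T\nabla\tilde f\,d\Pi+2\int\tilde f^2\zeta\,u^T\nabla\zeta\,d\Pi.$$
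The middle term is at most $CL\|\zeta\tilde f\|_2\mathcal E(f)^{1/2}$. In the last term, $u^T\nabla\zeta\le C1_{\{|y|>L,\,y^Tu<0\}}$. Young's inequality and (18) finish the proof. □

Let $V_\ell(y)=(1+|y|)^\ell$ and $\|\mu\|_{V}=\sup_{|f|\le V}|\mu(f)|$.

**Theorem 3** *Assume (A1) and (A3). Let $P$ be of Gaussian type, for instance either algorithm with any $h>0$, and let $x\in\mathbf R^d$.*

(i) *For every rate sequence $\rho$, $\Delta_P(n,x)=O(\rho(n))$ if and only if $\overline\Pi(\sqrt n)=O(\rho(n))$.*

(ii) *Suppose $\overline\Pi(L)\le C\overline\Pi(2L)$ for all $L$. Then for every $\ell\ge0$ with $\Pi(V_\ell)<\infty$,*
$$\|P^n(x,\cdot)-\Pi\|_{V_\ell}\asymp\int_{|y|>\sqrt n}V_\ell\,d\Pi.$$
*In particular, $\Delta_P(n,x)\asymp\overline\Pi(\sqrt n)$.*

*Proof* Let $G(n)=\overline\Pi(\sqrt n)$. Lemma 3 with $f=R^n1$ and $L=\sqrt m$, together with (7), gives $H\preceq G$.

For $L\ge1$ let $f_L(y)=\min\{1,(|y|/L-1)_+\}$. This function is $1/L$-Lipschitz and vanishes on $\{|y|\le L\}$. By (4),
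$$\mathcal E_R(f_L)=\mathcal E(f_L)\le CL^{-2}\overline\Pi(L).$$
So (9) with $f=f_{\sqrt n}$ gives $G\preceq H$. Lemma 2 and Proposition 1 prove (i).

By (5), $P^n(x,A)\le C\Pi(A)$ whenever $x\notin A$. Hence, for $\sqrt n\ge|x|$,
$$\|P^n(x,\cdot)-\Pi\|_{V_\ell}\le2(1+\sqrt n)^\ell\Delta_P(n,x)+C\int_{|y|>\sqrt n}V_\ell\,d\Pi.\tag{19}$$
In case (ii), $G$ is a rate sequence, so (i) and (19) give the upper bound.

For the lower bound, integrate $f_L(z)^2\le2f_L(y)^2+2(f_L(z)-f_L(y))^2$ against $k_x(y)\Pi(dy)P^i(y,dz)$. Since $\langle(I-P^i)f,f\rangle\le i\mathcal E(f)$,
$$\langle k_x,P^if_L^2\rangle\le2\overline\Pi(L)\sup_{|y|>L}k_x(y)+4i\|k_x\|_\infty\mathcal E(f_L)\le C(i+1)L^{-2}\overline\Pi(L).$$
By (5), $P^n(x,\{|y|>2L\})\le CnL^{-2}\overline\Pi(L)$ for $L\ge1+|x|$. The doubling condition then provides $M\ge1$ such that
$$P^n(x,\{|y|>L\})\le\overline\Pi(L)/2\qquad(L\ge M\sqrt n).$$
The function $V_\ell1_{\{|y|>M\sqrt n\}}$ is a positive mixture of the indicators of these sets. So the norm is at least $\frac12\int_{|y|>M\sqrt n}V_\ell\,d\Pi$. By doubling again, this is at least $c\int_{|y|>\sqrt n}V_\ell\,d\Pi$. □

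**Corollary 1** *Assume (A1), and that $y^T\nabla\log p(y)\le-\eta<-d$ for all large $|y|$. For both algorithms, all $h>0$, all $x$ and all $0\le\ell<\eta-d$,*
$$\|P^n(x,\cdot)-\Pi\|_{V_\ell}=O(n^{-(\eta-d-\ell)/2}).$$

*Proof* Integration along rays gives $p(y)\le C|y|^{-\eta}$. Apply Theorem 3(i) and (19). □

Under (2), the corollary applies with every $\eta'\in(d,\eta)$. It therefore contains all the convergence rates asserted through Theorem 5 of Kamatani (2009), including the weighted ones.

*Remark 1* We do not recover the drift inequality asserted in that theorem for $V(x)=(1+|x|^2)^{s/2}$, $s>2$, because it can fail under (2). The first factor in display (21) of that paper has order $|x|^{s-1}$, whereas the argument needs $|x|^{s-2}$.

For a counterexample, take $d=h=1$ and a smooth positive even $p$ with
$$(\log p)'(x)=-\eta/x-x^{-1/2}(1-\cos x)\qquad(x\ge1).$$
Then (2) holds. For large $x\in2\pi\mathbf N$ and $|z|\le x^{1/4}$, formula (17) gives
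$$\log\beta(x,x+z)=x^{-1/2}\psi(z)+O((1+|z|)/x),\qquad\psi(z)=\sin z-\tfrac z2(1+\cos z).$$
Since $\psi$ is odd and $b(x)=O(1/x)$, the mean displacement from $x$ is, with $Z\sim N(0,1)$,
$$\tfrac12x^{-1/2}\mathbf E[Z\psi(Z)]+O(1/x)=\tfrac12(e^{-1/2}-\tfrac12)x^{-1/2}+O(1/x)>0.$$
Jensen's inequality gives $PV(x)>V(x)$ at these arbitrarily large points.

We turn to the leading constant. For $\nu>0$ put
$$c_\nu=\frac{2^{-\nu/2}}{\Gamma(1+\nu/2)},\qquad w(z)=c_\nu\int_0^z s^{\nu+1}e^{-s^2/2}ds,\qquad W_t(y)=w(|y|/\sqrt t).$$
Then $w(\infty)=1$ and $\int_0^\infty w(z)\nu z^{-\nu-1}dz=c_\nu$. The function $W_t$ is the survival probability of a Bessel process of dimension $-\nu$. This profile appears for one-dimensional diffusions in Kessler and Barkai (2010).

If $\overline\Pi$ is regularly varying with index $-\nu$, Karamata's theorem (Bingham et al. 1987, Sects. 1.5–1.6) gives
$$\frac1{\overline\Pi(\sqrt t)}\int\varphi(|y|/\sqrt t)\,\Pi(dy)\to\int_0^\infty\varphi(z)\nu z^{-\nu-1}dz\tag{20}$$
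for every bounded continuous $\varphi$ with $\varphi(z)=O(z^{\nu+2})$ at 0.

**Lemma 4** *Assume (A1), and (A3) with $\Pi(|y|>L,\,y^Tu<0)=o(\overline\Pi(L))$. Let $\overline\Pi$ be regularly varying with index $-\nu$, and let $P$ be of Gaussian type. Suppose there is $\sigma>0$ such that, for $t=\sigma n$ and every $\delta>0$,*
$$\|P^nW_{\delta t}-W_{(1+\delta)t}\|_2^2=o(\overline\Pi(\sqrt t)).\tag{21}$$
*Then $\Delta_P(n,x)\sim\overline\Pi(\sqrt{2\sigma n})/\Gamma(1+\nu/2)$ for every $x$.*

*Proof* Let $\rho(n)=\overline\Pi(\sqrt t)$. By Theorem 3 and Proposition 1, $H=O(\rho)$, and it suffices to show that $H/\rho\to c_\nu$. By (20) and (21), $\Pi(W_{\delta t})=O(\rho(n))$ and
$$\frac{\langle P^nW_{\delta t},W_{\delta t}\rangle}{\rho(n)}\to I(\delta)=\int_0^\infty w\Big(\frac z{\sqrt{1+\delta}}\Big)w\Big(\frac z{\sqrt\delta}\Big)\nu z^{-\nu-1}dz.$$
As $\delta\downarrow0$, $I(\delta)\to c_\nu$. So (10) gives $\liminf H/\rho\ge c_\nu$.

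For the upper bound we may take $n$ even, by monotonicity. Let $m=\lfloor\epsilon n\rfloor$ and $f=R^m1$. Since $f\le W_{\delta t}+f(1-W_{\delta t})$, (10) gives
$$H(n+2m)^{1/2}\le\|P^{n/2}f\|_2\le\langle P^nW_{\delta t},W_{\delta t}\rangle^{1/2}+\|f(1-W_{\delta t})\|_2.$$
Split the last norm at $|y|=\delta^{1/4}\sqrt t$. By Lemma 3 and (7),
$$\|f(1-W_{\delta t})\|_2^2\le C\delta^{1/2}\frac tmH(m)+(1-w(\delta^{-1/4}))^2H(2m)+o(\rho(n)).$$
Letting $n\to\infty$ and then $\delta\downarrow0$ gives $\limsup H(n+2m)/\rho(n)\le c_\nu$. Finally $H(n)-H(n+2m)\le C\epsilon\rho(n)$, and $\epsilon$ is arbitrary. □

**Theorem 4** *Let $p$ and $P$ be as in Theorem 2(ii). Suppose a $C^1$ field $u$ with $|u(y)|\le C(1+|y|)$ satisfies*
$$\lim_{|y|\to\infty}\operatorname{div}_pu(y)=-\nu<0,\qquad\int_{|y|>L}\frac{|u(y)-y|}{|y|}\Pi(dy)=o(\overline\Pi(L)).\tag{22}$$
*Then for every $x$,*
$$\Delta_P(n,x)\sim\frac{\overline\Pi(\sqrt{2hn})}{\Gamma(1+\nu/2)}.$$

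*Proof* Changing $u$ on a compact set, assume $u(y)=y$ near 0. The function
$$e(y)=|u(y)-y|/|y|+|\nu+\operatorname{div}_pu(y)|$$
is bounded, and $\int_{|y|>L}e\,d\Pi=o(\overline\Pi(L))$. Since $y^Tu<0$ implies $e\ge1$, the first hypothesis of Lemma 4 holds.

Let $\mathcal F(L)$ be the outward flux of $pu$ through $\{|y|=L\}$. As $\int_1^\infty|\mathcal F(L)|L^{-1}dL<\infty$, it tends to 0 along a sequence. The divergence theorem gives
$$\mathcal F(L)=-\int_{|y|>L}\operatorname{div}_pu\,d\Pi\sim\nu\overline\Pi(L).$$
Therefore
$$\nu\int_L^\infty\frac{\overline\Pi(z)}z\,dz\sim\int_{|y|>L}\frac{y^Tu}{|y|^2}\,d\Pi\sim\overline\Pi(L).$$
By the converse half of Karamata's theorem, $\overline\Pi$ is regularly varying with index $-\nu$.

Write $z=|y|/\sqrt t$ and $\omega_t(y)=c_\nu t^{-1}z^\nu e^{-z^2/2}$. Direct calculation gives
$$\nabla W_t=\omega_ty,\qquad\nabla\omega_t=(\nu-z^2)\omega_t\frac y{|y|^2},\qquad2\partial_tW_t=y^T\nabla\omega_t-\nu\omega_t.$$
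Consequently
$$t\,|2\partial_tW_t-\operatorname{div}_p(\omega_tu)|+\sqrt t\,|\nabla W_t-\omega_tu|\le Ce(y)\min\{z,1\}^\nu.$$
Let $\epsilon(t)$ be the $L^2(\Pi)$ norm of the right side. By Fubini's and Karamata's theorems,
$$\epsilon(t)^2=Ct^{-\nu}\int_0^{\sqrt t}L^{2\nu-1}\int_{|y|>L}e^2\,d\Pi\,dL=o(\overline\Pi(\sqrt t)).$$

Let $\|f\|_2\le1$ and $t_1=(1+\delta)t$. For $\tau<t_1$ put $F_\tau=T_{t_1-\tau}f$. The spectral theorem gives $\|\nabla F_\tau\|_2\le(t_1-\tau)^{-1/2}$. Integrating by parts with the bounded $C^1$ field $\omega_\tau u$,
$$\frac d{d\tau}\langle W_\tau,F_\tau\rangle=\Big\langle\partial_\tau W_\tau-\tfrac12\operatorname{div}_p(\omega_\tau u),F_\tau\Big\rangle+\frac12\int(\nabla W_\tau-\omega_\tau u)^T\nabla F_\tau\,d\Pi.$$
The absolute value is at most $\epsilon(\tau)\{\tau^{-1}+\tau^{-1/2}(t_1-\tau)^{-1/2}\}$. Integration over $[\delta t,t_1]$ yields
$$\|T_tW_{\delta t}-W_{(1+\delta)t}\|_2^2=o(\overline\Pi(\sqrt t)).\tag{23}$$
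By Theorem 2, $\|P^n-T_{nh}\|_2\to0$. By (20), $\|W_{\delta t}\|_2^2=O(\overline\Pi(\sqrt t))$. So (21) holds with $\sigma=h$, and Lemma 4 applies. □

### 3.2 Transformed algorithms

Fix $0\le r<2$. Let $\Phi$ be a $C^2$ diffeomorphism of $\mathbf R^d$ with $\Phi(x)=|x|^{r/(2-r)}x$ for $|x|\ge1$, and let $\Phi'$ be its Jacobi matrix. Following Kamatani (2009), the *transformed algorithm* runs a chain for the density $p^*=(p\circ\Phi)|\det\Phi'|$ and reports its image under $\Phi$.

**Corollary 2** *Let $p$ be positive and $C^1$, with $|y|^{r/2}|\nabla\log p(y)|$ bounded, and assume (A3). For the transformed Langevin or random-walk algorithm and every rate sequence $\rho$,*
$$\Delta_P(n,x)=O(\rho(n))\iff\overline\Pi(n^{1/(2-r)})=O(\rho(n)).$$
*If $\overline\Pi(L)\le C\overline\Pi(2L)$, then $\Delta_P(n,x)\asymp\overline\Pi(n^{1/(2-r)})$.*

*Proof* For $|x|\ge1$, the singular values of $\Phi'(x)$ are of order $|\Phi(x)|^{r/2}=|\Phi(x)|/|x|$, and $\nabla\log|\det\Phi'(x)|=O(1/|x|)$. So $p^*$ satisfies (A1), and $u^*=(\Phi')^{-1}(u\circ\Phi)$ has at most linear growth. Changing variables in the integration by parts formula gives $\operatorname{div}_{p^*}u^*=(\operatorname{div}_pu)\circ\Phi$. Hence $p^*$ satisfies (A3).

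The mass of $p^*$ outside the ball of radius $L\ge1$ is $\overline\Pi(L^{2/(2-r)})$. Since $\Phi$ preserves total variation distances, Theorem 3 gives the result. □

Compared with Theorem 6 of Kamatani (2009), the Hessian condition is gone and the rate is two-sided. That paper left open whether the random-walk version needs an extra condition such as convex level sets. Corollary 2 shows that it does not. Under further assumptions, stronger transformations can give geometric ergodicity (Johnson and Geyer 2012).

## 4 Calculation

We evaluate the rates for the target distributions considered by Kamatani (2009). Each formula holds for both algorithms, every $h>0$ and every starting point.

*Example 1 (Student's $t$ distribution)* With $\nu$ degrees of freedom and any location and scale matrix, (22) holds for $u(y)=y$. For the identity scale matrix, Theorem 4 gives
$$\Delta_P(n,x)\sim\frac{\Gamma((\nu+d)/2)}{\Gamma(d/2)\,\Gamma(1+\nu/2)^2}\Big(\frac\nu{2hn}\Big)^{\nu/2}.$$

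*Example 2 (An anisotropic target)* Let $p(y)\propto(1+y_1^4+y_2^2)^{-3}$ on $\mathbf R^2$. The best constant in (2) is $\eta=6$, so $(\eta-d)/2=2$. For $u(y)=(y_1/2,y_2)$,
$$\operatorname{div}_pu=\frac32-\frac{6(y_1^4+y_2^2)}{1+y_1^4+y_2^2}\to-\frac92.$$
The marginal densities are proportional to $(1+y_1^4)^{-5/2}$ and $(1+y_2^2)^{-11/4}$. Hence $\Pi(|y_1|>\epsilon L)=O(L^{-9})$ for each $\epsilon>0$, while $\overline\Pi(L)\sim\Pi(|y_2|>L)\asymp L^{-9/2}$. So (22) holds, and
$$\Delta_P(n,x)\sim\frac{\Gamma(11/4)}{\sqrt\pi\,\Gamma(13/4)^2}(2hn)^{-9/4}.$$

*Example 3 (Product of Cauchy distributions)* Let $p(y)=\prod_{i=1}^d\{\pi(1+y_i^2)\}^{-1}$ with $d\ge2$. All three conditions in (2) fail, and so does (A2). Rejections persist along the coordinate axes, and they enter the constant.

**Theorem 5** *In Example 3, let $\bar a$ be the stationary acceptance rate of the same algorithm, with the same $h$, in dimension $d-1$. Then*
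$$\Delta_P(n,x)\sim\frac{4d}{\pi^{3/2}\sqrt{2\bar ahn}}.$$
*The same formula holds for $D(nh,x)$ with $\bar a=1$.*

*Proof* We apply Lemma 4 with $\nu=1$ and $\sigma=\bar ah$, noting that $\overline\Pi(L)\sim2d/(\pi L)$.

Choose a continuous even function $\gamma\le1/d$ that is nonincreasing on $[0,\infty)$, equals $-1$ outside a compact set, and satisfies $\int\gamma(z)(1+z^2)^{-1}dz=0$. Put
$$u_i(y)=(1+y_i^2)\int_0^{y_i}\frac{\gamma(z)}{1+z^2}dz.$$
Then $u$ has linear growth and $y^Tu\ge0$. Outside a compact set, $\operatorname{div}_pu=\sum_i\gamma(y_i)\le-1/d$. It remains to prove (21).

Let $W_t^i(y)=w(|y_i|/\sqrt t)$. As a function of $z=y/\sqrt t$, the difference $W_t-\sum_iW^i_t$ is Lipschitz, vanishes on the axes, and is $O(\min\{|z|^3,1\})$. It is therefore $O(t^{-1/6})$ unless two of the $|y_i|$ exceed $t^{1/3}$, an event of probability $O(t^{-2/3})$. By (20), its squared norm is $O(t^{-2/3})$. By symmetry, it suffices to prove (21) with $W^1$ in place of $W$.

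Write $y=(y_1,y_\perp)$. Let $P_1$ and $P_\perp$ be the kernels of the same algorithm for the two marginals, with jump densities $j^{(1)}$ and $j^\perp$. The function $a(y_\perp)=\int j^\perp(y_\perp,z)dz$ has mean $\bar a$. Set
$$\bar P=I-\bar a(I-P_1),\qquad U_i=\bar P^iW^1_{\delta t},\qquad t=\bar ahn.$$
The kernel $\bar P$ is of Gaussian type on $\mathbf R$. The spectral theorem gives $\|\bar P^n-P_1^{\lfloor\bar an\rfloor}\|_2\to0$ and $\|T_{h\lfloor\bar an\rfloor}-T_t\|_2\to0$. By Theorem 2 and (23) in dimension one,
$$\|U_n-W^1_{(1+\delta)t}\|_2=o(t^{-1/4}).$$

Let $P'$ be the Gaussian-type kernel with jump density $j'=j^{(1)}j^\perp$. For a function $U$ of $y_1$ we have $(I-P')U=a\,(I-P_1)U$. Hence
$$P^nU_0-U_n=\sum_{i<n}P^{n-1-i}(P-P')U_i+\sum_{i<n}P^{n-1-i}\{(1-a/\bar a)(I-\bar P)U_i\}.\tag{24}$$
We show that both sums have norm $o(t^{-1/4})$.

The Hastings ratio factorizes, and its first factor tends to 1 as $|y_1|\to\infty$ for bounded increments. So $\sup_z|j-j'|(y,z)\to0$ as $|y_1|\to\infty$, uniformly in $y_\perp$. In Step 2 of the proof of Theorem 1 we may thus take the exceptional set to be $\{y_1,z_1\in K\}$, with $K\subset\mathbf R$ compact. Since $U_i$ depends only on $y_1$, the other coordinates integrate out of the factor containing $U_i$. That step, with Step 1 applied to $\bar P$, bounds the first sum in (24) by $o(\|U_0\|_2)=o(t^{-1/4})$.

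For the second sum, (3), (4) and (20) give $\langle(I-\bar P)U_0,U_0\rangle\le C\|U_0'\|_2^2=O(t^{-3/2})$. By the spectral theorem,
$$\|(I-\bar P)U_i\|_2\le Ct^{-3/4}(i+1)^{-1/2}.$$
Next, for every $\epsilon>0$, every function $\xi$ of $y_1$ and every $F\in L^2(\Pi)$,
$$|\langle(1-a/\bar a)\xi,F\rangle|\le\|\xi\|_2\{\epsilon\|F\|_2+C_\epsilon\mathcal E(F)^{1/2}\}.$$
To see this, approximate $1-a/\bar a$ within $\epsilon$ in $L^2$ by a mean-zero function of $y_\perp$ supported in a ball. Then replace $F$ by $\tilde F$, apply the Poincaré inequality on that ball for each $y_1$, and use (18).

Take $F=P^{n-1-i}f$ with $\|f\|_2\le1$. By (6), the second sum in (24) has norm at most
$$Ct^{-3/4}\sum_{i<n}(i+1)^{-1/2}\{\epsilon+C_\epsilon(n-i)^{-1/2}\}\le C\epsilon t^{-1/4}+C_\epsilon t^{-3/4}.$$
Since $\epsilon$ is arbitrary, (21) follows. For $P=T_h$ we have $P=P'$ and $a\equiv1$, so both sums in (24) vanish. □

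Since $\bar a<1$ for the Langevin algorithm, (A2) cannot be dropped from Theorem 2(ii). In this example the leading constant is minimized by maximizing $h\bar a$. That criterion is familiar from high-dimensional limits (Roberts et al. 1997; Roberts and Rosenthal 1998). Here it is exact in each fixed dimension $d\ge2$.

## 5 Conclusion

When $\nabla\log p$ is bounded, the Langevin algorithm, the random-walk algorithm and the diffusion share their polynomial rates. Under (A3), these rates are those of $\overline\Pi(\sqrt n)$. When $\nabla\log p$ vanishes at infinity, the leading terms also coincide, whether or not the target is symmetric. Without this, acceptance rates can enter the constant, as Theorem 5 shows.

The results are asymptotic in $n$ for a fixed target and starting point. They do not identify rates faster than every polynomial, and they do not compare the asymptotic variances of ergodic averages.

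## References

Andrieu, C., Lee, A., Power, S., Wang, A. Q. (2023). Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689.

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Annali della Scuola Normale Superiore di Pisa*, *22*, 607–694.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *The Annals of Applied Probability*, *15*, 700–738.

Bingham, N. H., Goldie, C. M., Teugels, J. L. (1987). *Regular variation*. Cambridge: Cambridge University Press.

Brešar, M., Mijatović, A. (2026). Subexponential lower bounds for $f$-ergodic Markov processes. *Probability Theory and Related Fields*.

Brešar, M., Mijatović, A., Roberts, G. O. (2026). Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255, version of October 2026.

Cattiaux, P., Gozlan, N., Guillin, A., Roberto, C. (2010). Functional inequalities for heavy tailed distributions and application to isoperimetry. *Electronic Journal of Probability*, *15*, 346–385.

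Diaconis, P., Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability*, *1*, 36–61.

Fort, G., Roberts, G. O. (2005). Subgeometric ergodicity of strong Markov processes. *The Annals of Applied Probability*, *15*, 1565–1589.

Fukushima, M., Oshima, Y., Takeda, M. (2011). *Dirichlet forms and symmetric Markov processes* (2nd ed.). Berlin: De Gruyter.

Jarner, S. F., Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scandinavian Journal of Statistics*, *34*, 781–815.

Jarner, S. F., Tweedie, R. L. (2003). Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. *Bernoulli*, *9*, 559–578.

Jerison, D. (2016). *The drift and minorization method for reversible Markov chains*. Ph.D. thesis, Stanford University.

Johnson, L. T., Geyer, C. J. (2012). Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. *The Annals of Statistics*, *40*, 3050–3076.

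Kamatani, K. (2009). Metropolis–Hastings algorithms with acceptance ratios of nearly 1. *Annals of the Institute of Statistical Mathematics*, *61*, 949–967.

Kessler, D. A., Barkai, E. (2010). Infinite covariant density for diffusion in logarithmic potentials and optical lattices. *Physical Review Letters*, *105*, 120602.

Kipnis, C., Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, *104*, 1–19.

Liu, Y., Zhou, P., Livingstone, S. (2026). A note on diffusive/random-walk behaviour in Metropolis–Hastings algorithms. arXiv:2603.07310.

Mijatović, A., Xie, H. (2026). Tempered Langevin diffusions with polynomial-tailed targets: explosions, moment thresholds and ergodicity. arXiv:2610.30024.

Nummelin, E. (1984). *General irreducible Markov chains and nonnegative operators*. Cambridge: Cambridge University Press.

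Roberts, G. O., Gelman, A., Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *The Annals of Applied Probability*, *7*, 110–120.

Roberts, G. O., Rosenthal, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *Journal of the Royal Statistical Society, Series B*, *60*, 255–268.

Roberts, G. O., Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, *2*, 341–363.

Röckner, M., Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, *185*, 564–603.

Rogozin, B. A. (1973). An estimate of the remainder term in limit theorems of renewal theory. *Theory of Probability and Its Applications*, *18*, 662–677.
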